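# Persistent currents in quantum-walk annealing

Claude

*Autonomous unpublished manuscript*

## Abstract

The Szegedy walk of a Metropolis chain fixes the coherent Gibbs state together with a large space of extra states, and ideal adiabatic transport never mixes the two. We ask whether the actual evolution does. We study the direct product of $T$ walks, in the implementation of Lemieux et al., along a monotone schedule that has absolutely continuous speed and does not depend on $T$. We compute the amplitude of order $1/T$ left in the extra states. It is a current circulating in the transition graph, and smoothing the endpoints does not remove it.

Let $\delta$ be the minimum spectral gap, and let $K$ be one plus the energy range in units of the final temperature. Every such schedule, including the linear one, has error $O(K^{3/2}/(T\sqrt\delta))$, with no assumption on the gap profile. For a fixed schedule with flat endpoints, the worst-case error is $\Theta(K/(T\sqrt\delta))$ when $\delta\lesssim K^{-2}$ and $T\gtrsim K^{1+\eta}/\sqrt\delta$, for any fixed $\eta>0$. For such schedules, postselecting on one final ancilla measurement makes the error decay faster than any power of $T$. At sufficiently high final temperature, the current is present in every binary Sherrington–Kirkpatrick instance that is not a gauge copy of the uniform ferromagnet or antiferromagnet.

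## I. Introduction

The simplest way to anneal with Szegedy walks [2] is to apply one walk step at each of a sequence of temperatures. Lemieux et al. [3] proposed this *direct product* as a heuristic. It uses no phase estimation, intermediate measurement or randomness.

Costa, Morales, An and Kristjuhan [1] analysed it with the discrete adiabatic theorem. They obtain a cost $O(\delta^{-1/2})$ for gap-adapted schedules, subject to uniform regularity, quadrature and path-integral hypotheses. They leave open whether a generic schedule achieves this scaling. Their theorem also does not cover the implemented walk, which is singular at $\beta=0$.

Their analysis meets a degeneracy: the Gibbs state is not the only eigenvector with eigenvalue one. They prove that the *ideal* evolution does not couple it to the others. No spectral gap separates it from these states, however, so we ask what the *actual* evolution leaves in them.

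The answer has an electrical form. The walk moves the Gibbs state by carrying a current. Cooling changes the conductances at different rates and reroutes this current, and part of the old current keeps circulating. We compute this remainder and show that it attains the worst-case error of smooth annealing.

Sections II and III give the results and their context, and Section IV fixes notation. Sections V and VI contain the upper bounds, and Sections VII and VIII the lower bounds. Section IX concludes. Proofs are in the appendices.

## II. Main findings

Let $\phi_T$ be the output of the direct product and $\Psi_{\beta_f}$ the target. For the linear schedule, every instance and every $T$,

$$\|\phi_T-\Psi_{\beta_f}\|\le \frac{2K^{3/2}}{T\sqrt\delta}.$$

Thus the quadratic improvement in the gap requires no gap adaptation (Theorem 2).

The component of $\phi_T$ in the extra states has norm $\|z\|/T+o(1/T)$, where $z$ is an explicit integral along the path (Theorem 3). Let $\mathcal L\le\sqrt K$ be the Fisher length of the path. The constant-friction schedule achieves

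$$\|z\|=O\big(\mathcal L\sqrt{K/\delta}\big).$$

There are instances on which no schedule in our class does better (Theorem 6).

For a fixed schedule with flat endpoints, the first-order description is already accurate when $T\gtrsim K^{1+\eta}/\sqrt\delta$ and $\delta\lesssim K^{-2}$ (Theorem 4). In that range the worst-case error is $\Theta(K/(T\sqrt\delta))$ (Corollary 7). The current lies outside the preparation subspace, so a final measurement detects it (Corollary 5).

## III. Related Work

#### 1. Quantum simulated annealing

The scaling $\delta^{-1/2}$ is known for algorithms that use phase estimation or randomized evolution times [4–6], and for recent transducer constructions [7]. Given suitable temperatures, phase estimation needs $\widetilde O((1+\mathcal L)/\sqrt\delta)$ steps [5, 6]. We do not improve this count. We determine how the direct product compares with it.

For the direct product, the best earlier result known to us is the conditional theorem of [1]. The general discrete adiabatic bound [8] contains the inverse cube of the eigenphase gap, that is, $\delta^{-3/2}$. A related adiabatic analysis of search appears in [15].

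#### 2. Degenerate adiabatic evolution

The same degeneracy arises in spectral-gap amplification. It is regarded there as usually harmless, and an optional penalty term lifts it [10, 11]. Our results do not affect the randomized algorithms of those papers.

Corrections of order $1/T$ inside a degenerate eigenspace are known in general [12]. What is new here is their form for the Gibbs state, their sharp size, and estimates uniform in the instance. We adapt the superadiabatic expansion [13] and an approximation argument of Avron and Elgart [14]. Boundary cancellation in discrete time is studied in [9].

#### 3. Electrical networks and friction

Electrical flows are an established tool for quantum walks [7, 16]. The friction metric of Sivak and Crooks [17] was identified with electrical resistance in [18]. Equation (1) below is a Witten deformation [19]. The monotonicity in Eq. (4) is that of a double-bracket flow [20], and we use it as in Kato's positive-commutator method [21].

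# Part A: Upper bounds

## IV. Preliminaries and Technical Setup

Let $q$ be an irreducible proposal kernel on a finite set $\Omega$, reversible with respect to $\mu$. For a nonconstant energy $E$ and $0\le\beta\le\beta_f$, put

$$\pi_\beta\propto\mu e^{-\beta E},\qquad \psi_\beta=\sqrt{\pi_\beta},\qquad p_\beta(x,y)=\min\{1,e^{-\beta(E(y)-E(x))}\}.$$

Let $\mathcal W_\beta$ be the resulting Metropolis kernel, acting on functions. Its right spectral gap is $\delta(\beta)\le2$, and $\delta=\min_\beta\delta(\beta)$. With $E_c=E-\langle E\rangle_\beta$, define

$$H=\max E-\min E,\qquad K=1+\beta_fH,\qquad V^2=\operatorname{Var}_{\pi_\beta}(E),$$

$$\mathcal L=\int_0^{\beta_f}V\,d\beta,\qquad \zeta=\langle E_c,(1-\mathcal W_\beta)^{-1}E_c\rangle_{\pi_\beta}\le V^2/\delta .$$

Thus $\zeta$ is the friction coefficient. We have $V\le H/2$. Since $\partial_\beta\langle E\rangle_\beta=-V^2$, we also have $\int V^2d\beta\le H$ and $\mathcal L\le\sqrt K$.

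**The walk.** The walk acts on the real span of the vectors $|x,y,t\rangle$ with $q(x,y)>0$ and $t\in\{0,1\}$. Define

$$\iota|x\rangle=\sum_y\sqrt{q(x,y)}\,|x,y,0\rangle,\qquad \Pi=\iota\iota^\dagger,\qquad R=2\Pi-1,\qquad \Psi_\beta=\iota\psi_\beta .$$

Let $F$ exchange $x$ and $y$ when $t=1$. Let $B_\beta$ act on $t$ by

$$\begin{pmatrix}\sqrt{1-p}&\sqrt p\\ \sqrt p&-\sqrt{1-p}\end{pmatrix},\qquad p=p_\beta(x,y).$$

The walk is $U_\beta=RB_\beta FB_\beta$. Up to a fixed change of basis, this is the walk of [3] used in the experiments of [1].

**The network.** Orient each edge $e=(x,y)$, $x\ne y$, of the transition graph, and set

$$\tilde E(e)=\max\{E(x),E(y)\},\qquad c_\beta(e)=\pi_\beta(x)q(x,y)p_\beta(x,y),$$

$$J_\beta|e\rangle=B_\beta\frac{|y,x,1\rangle-|x,y,1\rangle}{\sqrt2}.$$

Then $U=R(1-2JJ^\dagger)$. The columns of $J$ are real unit vectors with disjoint supports, so $J^\dagger J=1$ and $J^\dagger J'=0$. A prime denotes $\partial_\beta$.

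Write $\nabla u(e)=u(y)-u(x)$, and regard functions as diagonal matrices. Direct evaluation gives

$$D_\beta:=J_\beta^\dagger\iota=\sqrt{c_\beta/2}\;\nabla\,\pi_\beta^{-1/2}=e^{-\beta\tilde E/2}D_0\,e^{\beta E/2}.\tag{1}$$

The operator $2D^\dagger D$ is similar to $1-\mathcal W_\beta$. Hence $\ker D$ is spanned by $\psi$, and the pseudoinverse satisfies $\|D^+\|\le\sqrt{2/\delta}$. Put

$$\Theta=DD^+,\qquad g=-\tfrac12(D^+)^\dagger\psi'.$$

The vector $\sqrt{8c}\,g$ is the electrical flow for the conductances $c$ with net outflow $\pi_\beta'(x)$ at each vertex $x$. The *cycle space* $\ker\Theta$ consists of those $w$ for which $\sqrt c\,w$ is a circulation.

**Schedules.** A *schedule* is $\beta(s)=\beta_fb(s)$, where $b$ is nondecreasing, $b(0)=0$, $b(1)=1$, and $\dot b$ is absolutely continuous. It is *flat* if $\sqrt b$, extended by constants, is smooth on $\mathbb R$. The direct product is

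$$\phi_0=\Psi_0,\qquad \phi_{j+1}=U_{\beta(j/T)}\phi_j .$$

Throughout, $h=1/T$ and $\gamma=K/(T\sqrt\delta)$. Subscripts on a constant list everything on which it depends.

**Lemma 1 (Response of the walk).**

(i) *The eigenvalue-one projector of $U$ is $P_+=\Psi\Psi^\dagger+P_{\rm extra}$, where $P_{\rm extra}=J(1-\Theta)J^\dagger$ and $\Pi P_{\rm extra}=0$.*

(ii) *We have $(U-1)Jg=\Psi'$, $\|g\|^2=\zeta/8$ and $\|\psi'\|=V/2$. Moreover,*

$$\|\psi''\|\le \frac{HV}4,\qquad \|g'\|\le \frac{HV}{\sqrt{8\delta}},\qquad \|J'\|\le\sqrt{\frac H{8\beta}}.$$

(iii) *Let $S=(U-1)^+$. Along a flat schedule, for every $l\ge0$, the $l$-th $s$-derivatives of $J$, $\psi$, $P_+$ and $\sqrt\delta\,S$ have norm at most $C_{b,l}K^l$.*

The proof is in Appendix A.1. The main point is that, because of Eq. (1), differentiating the resolvent costs no further power of the gap.

## V. Arbitrary Schedules

**Theorem 2 (Unconditional gap scaling).** *For every schedule and every $T$,*

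$$\|\phi_T-\Psi_{\beta_f}\|\le2\big(1+\|\ddot b\|_{L^1}\big)\frac{K^{3/2}}{T\sqrt\delta}.$$

To isolate the extra states, call a path $w(\beta)\in\ker\Theta_\beta$ *parallel* if

$$w'=-\Theta'w=\tfrac12\Theta\tilde Ew .$$

This equation defines an isometry $\Gamma_\beta$ from the cycle space at $\beta$ to the cycle space at $\beta_f$.

**Theorem 3 (Persistent current).** *For every fixed instance and schedule, $TP_{\rm extra}\phi_T\to J_{\beta_f}z$ as $T\to\infty$, where*

$$z=\frac12\int_0^1\dot\beta^{\,2}\;\Gamma_\beta(1-\Theta)\tilde Eg\;ds .\tag{2}$$

*Furthermore,*

$$\|z\|^2\le\frac H{32}\int_0^1\dot\beta^{\,3}\zeta\,ds\le\frac{\|\dot b\|_\infty^2K^2}{32\,\delta}.\tag{3}$$

Both theorems are proved in Appendix A.2.

The source term in Eq. (2) is the circulating part of the energy-weighted current. Its weight $\dot\beta^2$ is nonnegative and has integral at least $\beta_f^2$, however the endpoints are smoothed. For the friction schedule $\dot\beta\propto\zeta^{-1/2}$, Eq. (3) gives

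$$\|z\|\le\sqrt{K/32}\int_0^{\beta_f}\sqrt\zeta\,d\beta\le\mathcal L\sqrt{K/(32\delta)}.$$

The triangle inequality would give $K$ in place of $\sqrt K$. The saving comes from the fact that a parallel circulation can only move upward in energy:

$$\partial_\beta\langle w,\tilde Ew\rangle=\|\Theta\tilde Ew\|^2=4\|w'\|^2 .\tag{4}$$

Consequently $\int\|w'\|^2d\beta\le H/4$ for every parallel unit vector.

## VI. Flat Schedules

For flat schedules the expansion holds with a remainder that is uniform in the instance.

**Theorem 4 (Uniform expansion).** *Fix a flat $b$.*

(a) *For every integer $k\ge1$, $\|(1-P_+)\phi_T\|\le C_{b,k}K\gamma^k$.*

(b) *If $\eta>0$ and $\gamma\le K^{-\eta}$, then*

$$\Big\|\phi_T-\Psi_{\beta_f}-\frac1TJ_{\beta_f}z\Big\|\le C_{b,\eta}\Big(\gamma^{3/2}+\frac{K^2}T\Big).$$

The proof, in Appendix A.3, extends Eq. (4) from ideal transport to the actual evolution.

**Corollary 5 (Sampling and postselection).** *Fix a flat $b$.*

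(a) *Suppose $z\ne0$, and put $\nu(x)=\sum_{e\ni x}z(e)^2/(2\|z\|^2)$. The law $p_T$ of the first register of $\phi_T$ satisfies*

$$T^2\|p_T-\pi_{\beta_f}\|_{\rm TV}\longrightarrow\|z\|^2\,\|\nu-\pi_{\beta_f}\|_{\rm TV}.$$

(b) *Let $\eta>0$, $0<\epsilon<1$ and*

$$T\ge C_{b,\eta}\Big[K^2+\frac K{\sqrt\delta}\Big(\frac K\epsilon\Big)^{\eta}\Big].$$

*Then measuring $\{\Pi,1-\Pi\}$ on $\phi_T$ returns $\Pi$ with probability at least $3/4$. The resulting state is within $\epsilon$ of $\Psi_{\beta_f}$.*

The proof is in Appendix A.4.

# Part B: Lower bounds

## VII. A Network with the Largest Possible Current

The worst case is a chain of triangles in which the bottleneck moves to a new triangle about $K$ times during cooling.

**Theorem 6 (Sharpness for every schedule).** *For all integers $1\le n\le m$ and all $\kappa>0$ sufficiently small in terms of $m$, there is an instance with $K\asymp m$, $\mathcal L\asymp\sqrt n$ and $\delta(\beta)\asymp\kappa$ for all $\beta$, on which every schedule satisfies*

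$$\|z\|\gtrsim\mathcal L\sqrt{K/\delta},\qquad \|\nu-\pi_{\beta_f}\|_{\rm TV}\ge\tfrac12 .$$

*The implied constants are absolute, and the schedule may depend on the instance.*

**Corollary 7 (Worst-case error).** *Fix a flat $b$ and $\eta>0$. There is $c=c_{b,\eta}>0$ with the following property. Whenever $\delta\le cK^{-2}$ and $\gamma\le cK^{-\eta}$,*

$$\|\phi_T-\Psi_{\beta_f}\|\le C_b\frac K{T\sqrt\delta}.$$

*In the same range, the instances of Theorem 6 with $n=m$ satisfy $\|P_{\rm extra}\phi_T\|\gtrsim K/(T\sqrt\delta)$.*

Both statements are proved in Appendix B.1.

On these instances a fixed flat schedule still has error of order $K^{-\eta}$ after order $K^{1+\eta}/\sqrt\delta$ steps. Phase estimation reaches any inverse-polynomial accuracy in $\widetilde O(\sqrt{K/\delta})$ steps. The direct product therefore keeps the quadratic gain in the gap, but loses the quadratic gain in $K$.

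## VIII. The Sherrington–Kirkpatrick Model

The current also appears in the model simulated in [1]. Let

$$E(\sigma)=\lambda\sum_{i<j}\mathsf J_{ij}\sigma_i\sigma_j$$

on $n\ge3$ spins, with $\lambda\ne0$, $\mathsf J_{ij}=\pm1$ and uniform single-spin proposals. Call the couplings *gauge-uniform* if $\mathsf J_{ij}=\tau\varepsilon_i\varepsilon_j$ for some signs $\tau,\varepsilon_1,\dots,\varepsilon_n$. Exactly $2^n$ of the $2^{n(n-1)/2}$ instances have this form.

**Theorem 8 (Dichotomy).** *For gauge-uniform couplings, $z=0$ for every $\beta_f$ and every schedule. For all other couplings there are $\beta_*,c>0$, depending on the instance, such that $\|z\|\ge c\beta_f^2$ for every $\beta_f\le\beta_*$ and every schedule. In the latter case, for each fixed $b$, $z$ vanishes only at a discrete set of values of $\beta_f$.*

The proof is in Appendix B.2.

## IX. Conclusion

The direct product of Metropolis walks has inverse-square-root gap dependence without any knowledge of the gap profile. Its accuracy is limited by the extra stationary states, which ideal transport never reaches. For flat schedules, one final measurement removes this limitation.

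Three restrictions remain. The lower bounds concern schedules independent of $T$, so they do not exclude randomized or resonantly tuned sequences. The sharp finite-time bound uses a fixed flat shape and the parameter range of Corollary 7. Finally, the extremal network has moves that change the energy by order $K$, and the sharp bound for local spin systems may be smaller.

## Appendix A: Proofs of the Upper Bounds

Shift the energy so that $\|E\|,\|\tilde E\|\le H/2$. This changes neither the walk nor $z$.

### 1. Proof of Lemma 1

Put $M=1-\Pi-JJ^\dagger$. Then

$$U-1=2RM,\qquad M\iota=-JD,\qquad MJ=-\iota D^\dagger .$$

Thus $M$ annihilates $\Psi$ and $J\ker D^\dagger$. If $v$ is orthogonal to these vectors, the same identities give $MGv=v$, where

$$G=1-\iota D^+J^\dagger-J(D^+)^\dagger\iota^\dagger .$$

Since $M$ is symmetric, this identifies its kernel. Together with $\iota^\dagger J=D^\dagger$, it proves (i). Since $R$ commutes with $P_+$, we also obtain

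$$S=\tfrac12(1-P_+)G(1-P_+)R .\tag{5}$$

Next, $(U-1)Jg=-2\iota D^\dagger g=\Psi'$. We have $\psi'=-\frac12E_c\psi$ and $\psi''=(\frac14E_c^2-\frac12V^2)\psi$. These give $\|g\|^2=\zeta/8$, $\|\psi'\|=V/2$ and $\|\psi''\|^2=\langle E_c^4\rangle_\beta/16\le H^2V^2/16$.

By Eq. (1),

$$D'=\tfrac12(DE-\tilde ED),\qquad \Theta'=-\tfrac12\big[(1-\Theta)\tilde E\Theta+\Theta\tilde E(1-\Theta)\big].\tag{6}$$

Write $\Xi=D^+D=1-\psi\psi^\dagger$. The derivative of a pseudoinverse of constant rank is [22]

$$(D^+)'=-D^+D'D^++D^+(D^+)^\dagger D'^\dagger(1-\Theta)+(1-\Xi)D'^\dagger(D^+)^\dagger D^+ .$$

Substituting Eq. (6) gives

$$(D^+)'=\tfrac12(1-2\Xi)ED^++\tfrac12D^+\tilde E(2\Theta-1).\tag{7}$$

Hence $\|(D^+)'\|\le\frac H2\|D^+\|$, which gives the bound on $g'$.

Consider an edge with energy difference $d>0$. The nonconstant entries of its column of $J$ are $\pm\cos\theta/\sqrt2$ and $\mp\sin\theta/\sqrt2$, where $\cos\theta=e^{-\beta d/2}$. Now

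$$\theta'=\frac d{2\sqrt{e^{\beta d}-1}}\le\frac12\sqrt{d/\beta},$$

which completes (ii).

For (iii), the functions $e^{-t^2/2}$ and $\sqrt{1-e^{-t^2}}$ have bounded derivatives of every order on $[0,\infty)$. Taking $t=\sqrt{\beta_fd}\sqrt{b(s)}$ gives the bounds for $J$. Repeated differentiation of Eqs. (6), (7) and $\psi'=-\frac12(E-\langle\psi,E\psi\rangle)\psi$ gives them for $\Theta$, $\psi$ and $\sqrt\delta\,D^+$. Part (i) and Eq. (5) then give them for $P_+$ and $\sqrt\delta\,S$. ∎

### 2. Proofs of Theorems 2 and 3

A subscript $j$ denotes evaluation at $s=jh$. Write $\mathcal U_j=U_{T-1}\cdots U_j$, with $\mathcal U_T=1$.

The path $\chi=\dot\beta Jg$ is absolutely continuous, because the singularity of $J'$ is integrable. By Lemma 1, $(U-1)\chi=\dot\Psi$. The sequence $\Psi_j+h\chi_j$ therefore satisfies the recursion of the direct product up to the residuals

$$\rho_j=(\Psi_{j+1}-\Psi_j-h\dot\Psi_j)+h(\chi_{j+1}-\chi_j).$$

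Consequently,

$$\phi_T=\Psi_T+h\chi_T-h\,\mathcal U_0\chi_0-\sum_{j<T}\mathcal U_{j+1}\rho_j,\qquad \sum_j\|\rho_j\|\le h\int_0^1\big(\|\ddot\psi\|+\|\dot\chi\|\big)ds .\tag{8}$$

**Theorem 2.** Put $b_*=1+\|\ddot b\|_{L^1}$, so that $\|\dot b\|_\infty\le b_*$. Use Lemma 1 with $\beta_fV\le K/2$, $\mathcal L\le\sqrt K$ and $\int\|J'\|d\beta\le\sqrt{K/2}$. This gives

$$\|\chi_0\|+\|\chi_T\|+\int\|\dot\chi\|\le\frac{b_*}{\sqrt{8\delta}}\Big(K+\frac K2+\frac{K^{3/2}}{2\sqrt2}+K^{3/2}\Big),$$

$$\int\|\ddot\psi\|\le\frac{b_*}4\big(K+K^{3/2}\big).$$

Since $K\ge1$ and $\delta\le2$, the total is at most $2b_*K^{3/2}/\sqrt\delta$. ∎

**Theorem 3.** Let $w$ be a parallel unit vector and put $Y=Jw$. We first show that

$$\max_j\|\mathcal U_jY_j-Y_T\|\to0 .\tag{9}$$

The identities $\iota^\dagger Y=0$, $J^\dagger\dot J=0$ and $(1-\Theta)\dot w=0$ imply $P_+\dot Y=0$. Thus $\dot Y=(U-1)S\dot Y$. Choose $u\in C^1$ within $\epsilon$ of $S\dot Y$ in $L^1$. Then

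$$Y_T-\mathcal U_jY_j=\sum_{i\ge j}\mathcal U_{i+1}(Y_{i+1}-Y_i)$$

differs by at most $2\epsilon+o(1)$ from $h\sum_{i\ge j}(\mathcal U_i-\mathcal U_{i+1})u_i$, uniformly in $j$. The last sum is $O(h)$ by summation by parts. This proves Eq. (9).

Take the inner product of Eq. (8) with $Y_T$ and apply Eq. (9). Since $\iota^\dagger Y=0$ and $\langle Y,\chi\rangle=0$,

$$T\langle Y_T,\phi_T\rangle\to-\int\langle Y,\dot\chi\rangle\,ds=\int\langle\dot Y,\chi\rangle\,ds=\int\dot\beta^{\,2}\langle w',g\rangle\,ds=\langle w(\beta_f),z\rangle .\tag{10}$$

As $w(\beta_f)$ is an arbitrary unit vector of the cycle space, the limit follows.

By Cauchy–Schwarz and Eq. (4), the square of the last integral is at most

$$\Big(\int\|w'\|^2d\beta\Big)\Big(\int\dot\beta^{\,3}\|g\|^2ds\Big)\le\frac H{32}\int\dot\beta^{\,3}\zeta\,ds .$$

The second inequality in Eq. (3) follows from $\int\zeta\,d\beta\le H/\delta$. ∎

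### 3. Proof of Theorem 4

Constants in this subsection depend only on $b$, $k$ and the order of differentiation. Extend the schedule by constants to $\mathbb R$.

**Part (a).** We may assume $K\gamma^k\le1$, since otherwise the claim is trivial. In particular $\gamma\le1$.

We construct a smooth path $\Phi$ that equals $\Psi_0$ for $s\le0$, is a constant vector in $\operatorname{ran}P_+$ for $s\ge1$, and satisfies

$$\|\Phi^{(l)}\|\le CK^l,\qquad \|U(s)\Phi(s)-\Phi(s+h)\|\le ChK\gamma^k .\tag{11}$$

Summing the residuals then gives $\|\phi_T-\Phi(1)\|\le CK\gamma^k$, which proves (a).

Let $X_0$ solve $\dot X_0=[\dot P_+,P_+]X_0$, starting from the inclusion of $\operatorname{ran}P_+(0)$. It is an isometry onto $\operatorname{ran}P_+(s)$, and $X_0^\dagger\dot X_0=0$. We seek $\Phi=Xv$, where

$$X=\sum_{i=0}^kh^iX_i,\qquad \dot v=Av,\qquad A=\sum_{i=1}^{k-1}h^iA_i,\qquad v(0)=\Psi_0 .$$

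With $\mathcal DX=\dot X+XA$, we have $\Phi^{(l)}=(\mathcal D^lX)v$. We require

$$(U-1)X=\sum_{l=1}^k\frac{h^l}{l!}\mathcal D^lX$$

through order $h^k$. At order $h^i$ this reads $(U-1)X_i=X_0A_{i-1}+N_i$. Here $N_i$ involves only $X_0,\dots,X_{i-1}$, $A_1,\dots,A_{i-2}$ and their derivatives. Set

$$A_{i-1}=-X_0^\dagger N_i,\qquad X_i=SN_i .$$

For $i=1$ we have $N_1=\dot X_0$, which is consistent with $A_0=0$. By induction, all $X_i$ and $A_i$ with $i\ge1$ vanish outside $(0,1)$.

Put $\Lambda=K/\sqrt\delta$, so that $K\le\sqrt2\Lambda$. Lemma 1(iii) and induction give

$$\|X_i^{(l)}\|\le CK^l\Lambda^i,\qquad \|A_i^{(l)}\|\le CK^{l+1}\Lambda^i .$$

Indeed, for $l\ge1$, every term in the coefficient of $h^i$ in $h^l\mathcal D^lX$ is $O(K^l\Lambda^{i-l})=O(K\Lambda^{i-1})$. Each further derivative costs a factor $K$. The unmatched terms and the Taylor remainder therefore total at most $ChK\gamma^k\sup_{[s,s+h]}\|v\|$.

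It remains to bound $v$. Over one step $\|v\|$ changes by a bounded factor, because $h\|A\|\le C$. Also $\|v\|=\|P_+\Phi\|\le\|\Phi\|$. Unitarity then gives $\|\Phi(s+h)\|\le(1+ChK\gamma^k)\|\Phi(s)\|$. Hence $\|v\|\le C$, and Eq. (11) follows.

**Part (b).** We may assume $T\ge K^2$, since the left side is bounded by a constant by Eq. (3). Take $k=\lceil2+1/\eta\rceil$. The hypothesis $K\le\gamma^{-1/\eta}$ gives

$$K\gamma^k\le\gamma^2,\qquad (\sqrt K/\gamma)^{1/k}\le\gamma^{-1/2}.\tag{12}$$

Put $r=K^2/T+\gamma^2\le2$. Let $\Phi$ be as in (a), and define

$$a(s)=\iota^\dagger\Phi(s+h/2),\qquad f(s)=J(s)^\dagger\Phi(s).$$

Their $l$-th derivatives are $O(K^l)$. Write $\|\cdot\|_2$ for the $L^2$ norm over $s\in[-1,1]$.

*Step 1: equations of motion.* We claim that

$$\dot a=-2TD^\dagger f+O(r),\qquad \dot f=2TDa+O(r).\tag{13}$$

The first equation follows from Eq. (11) and $\iota^\dagger(U-1)=-2D^\dagger J^\dagger$.

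For the second, the identity $J^\dagger(U-1)=2D\iota^\dagger U$ gives

$$2D(s)a(s+h/2)=h(\dot f-\dot J^\dagger\Phi)+O(hr).$$

Now $M\Phi=\frac12R(U-1)\Phi=O(hK)$ and $\dot J^\dagger J=0$. Decomposing $\Phi=(\Pi+JJ^\dagger+M)\Phi$ therefore gives $\dot J^\dagger\Phi=\dot Da+O(hK^2)$. Replace $s$ by $s-h/2$, and use $2D(s-h/2)=2D(s)-h\dot D(s)+O(h^2K^2)$. The terms $h\dot Da$ cancel, which proves Eq. (13).

*Step 2: a virial identity.* Let $\mathcal E=\langle a,Ea\rangle+\langle f,\tilde Ef\rangle$. Equations (6) and (13) give $\dot{\mathcal E}=-8T\langle f,D'a\rangle+O(Hr)$. Hence

$$\frac d{ds}\,2T\langle f,Da\rangle=\|\dot f\|^2-\|\dot a\|^2-\tfrac14\dot\beta\,\dot{\mathcal E}+O(Kr).$$

At $s=\pm1$ we have $Da=0$. Also $\int\dot\beta\,\dot{\mathcal E}=-\int\ddot\beta\,\mathcal E=O(K)$. Integrating gives

$$\|\dot f\|_2^2\le\|\dot a\|_2^2+CK .\tag{14}$$

*Step 3: the lag.* Write $a=\alpha\psi+a_\perp$ with $a_\perp\perp\psi$, and put $\xi=\|a_\perp\|_2$. By Eq. (13), $\dot\alpha=\langle\dot\psi,a_\perp\rangle+O(r)$. We also have $\|\dot\psi\|_2^2\le\frac14\|\dot\beta\|_\infty H\le CK$ and $\|Da\|\ge\sqrt{\delta/2}\,\|a_\perp\|$. Equations (13) and (14) thus yield

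$$T^2\delta\,\xi^2\le CK+C\|\dot a_\perp\|_2^2 .$$

The smooth function $a_\perp$ is supported in $[-1,1]$. Plancherel's theorem and Hölder's inequality give

$$\|\dot a_\perp\|_2\le\xi^{1-1/k}\|a_\perp^{(k)}\|_2^{1/k}\le CK\xi^{1-1/k}.$$

Therefore $\xi^2\le C\gamma^2/K+C\gamma^2\xi^{2-2/k}$, so $\xi\le C(\gamma/\sqrt K+\gamma^k)$. Using Eq. (12) and $\alpha(-1)=1$, we conclude that

$$\xi\le C\gamma/\sqrt K,\qquad \|\dot a_\perp\|_2\le C\sqrt{K\gamma},\qquad \sup_s|\alpha-1|\le C(\gamma+r).\tag{15}$$

*Step 4: the current.* Let $w$ be a parallel unit vector. Equation (4) gives $\|\dot w\|_2\le C\sqrt K$. By Eq. (13) and $(D^+)^\dagger\psi=0$,

$$\frac d{ds}\langle w,f\rangle=\langle\dot w,\Theta f\rangle+O(r),\qquad \Theta f=h\alpha\dot\beta g+O\Big(\frac\gamma K\big(\|\dot a_\perp\|+r\big)\Big).$$

Integrate from $f(-1)=0$, and apply Cauchy–Schwarz with Eqs. (10) and (15). The result is

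$$\langle w(\beta_f),f(1)-hz\rangle=O(\gamma^{3/2}+r).$$

Since $f(1)$ lies in the cycle space, $f(1)=hz+O(\gamma^{3/2}+r)$.

Finally, $\Phi(1)=\alpha(1)\Psi_{\beta_f}+Jf(1)$ has norm $1+O(\gamma^2)$, and $\|f(1)\|=O(\gamma+r)$. Hence $\alpha(1)^2=1+O(r)$. If $\gamma+r$ is below a suitable constant, Eq. (15) gives $\alpha(1)>0$, so $\alpha(1)=1+O(r)$. This proves (b) in that case. Otherwise (b) holds after enlarging the constant. ∎

### 4. Proof of Corollary 5

(a) By Theorems 3 and 4(a), $\phi_T=\alpha_T\Psi_{\beta_f}+Jw_T+O(T^{-3})$, where $w_T$ is in the cycle space and $Tw_T\to z$. Since $\iota^\dagger Jw_T=0$, the two terms do not interfere in the law of the first register. Each column of $J$ puts half its weight on each endpoint of its edge. Hence

$$p_T(x)=(1-\|w_T\|^2)\pi_{\beta_f}(x)+\tfrac12\sum_{e\ni x}w_T(e)^2+O(T^{-3}),$$

and the limit follows.

(b) For a sufficiently large constant, Theorem 4(b) and Eq. (3) give $\|\phi_T-\Psi_{\beta_f}\|\le1/2$. Thus $\alpha_T=\langle\Psi_{\beta_f},\phi_T\rangle\ge7/8$, and the outcome $\Pi$ has probability at least $49/64$. Moreover,

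$$\Pi\phi_T=\alpha_T\Psi_{\beta_f}+\Pi(1-P_+)\phi_T .$$

Theorem 4(a) with $k=\lceil1/\eta\rceil$ bounds the last term by $\epsilon/4$. Normalizing proves the claim. ∎

## Appendix B: Proofs of the Lower Bounds

### 1. Proofs of Theorem 6 and Corollary 7

**Construction.** Take $\beta_f=1$. We specify vertex weights $\mathsf m$ and edge weights $\mathsf w$, and set $\mu\propto\mathsf m$ and $q(x,y)=\kappa\,\mathsf w(xy)/\mathsf m(x)$. The remaining probability is assigned to holding. This defines a kernel when $\kappa$ is small.

There are *wells* $l=0,\dots,n$, with energy $l$ and weight $\binom nl$. Wells $l-1$ and $l$ are joined by a link with its own vertices:

- $v_0,\dots,v_m$, of energy $l-m$;
- $u_1,\dots,u_m$, of energy $l+m$.

All these vertices have a small weight $\omega$. In units of $l\binom nl$, the edge weights of the link are:

- $1$ on $\{l-1,v_0\}$ and on $\{v_m,l\}$;
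- $e^{-i}$ on $\{v_{i-1},v_i\}$;
- $2e^i$ on $\{v_{i-1},u_i\}$ and on $\{u_i,v_i\}$.

Thus $K=n+2m$. Put $C_l=\kappa\,l\,\pi_\beta(l)$ and $t_i=m\beta-i$. In triangle $i$, the direct edge has conductance $C_le^{t_i}$, and the two-edge branch has conductance $C_le^{-t_i}$. The resistance of the link is

$$\frac1{C_l}\Big(1+e^{-\beta}+\sum_i\frac1{2\cosh t_i}\Big)\in\Big[\frac1{C_l},\frac6{C_l}\Big].$$

**The limit $\omega=0$.** Let $\mathsf v_{l,i}$ be the voltage drop across triangle $(l,i)$ in the flow $\sqrt{8c}\,g$. The quantities $V$, $\kappa\mathsf v_{l,i}$ and

$$\frac\kappa{\delta(\beta)}=\max_{u\ \text{nonconstant}}\frac{\operatorname{Var}_{\pi_\beta}(u)}{\kappa^{-1}\sum_ec_\beta(e)\,\nabla u(e)^2}$$

do not depend on $\kappa$. They extend continuously to $\omega=0$, uniformly in $\beta$, because the rescaled conductances stay positive.

At $\omega=0$, the law $\pi_\beta$ is binomial with parameter $p=1/(1+e^\beta)\in[\frac14,\frac12]$. Hence $V^2\asymp n$. Optimizing $u$ on the massless vertices replaces each link by its effective resistance. The Ehrenfest chain with conductances $l\pi_\beta(l)$ has gap $1+e^{-\beta}$, so $\delta(\beta)/\kappa\in[\frac16,2]$.

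The current through link $l$ is $\partial_\beta\pi_\beta(\{0,\dots,l-1\})=(1-p)\,l\,\pi_\beta(l)$. It follows that

$$\kappa\mathsf v_{l,i}=\frac{1-p}{2\cosh t_i}>0 .$$

Fix $\omega>0$ so small that these quantities, and the probabilities of the wells, change by factors of at most two.

**The current.** The cycle space has an orthonormal basis with one vector $w_{l,i}$ for each triangle. Its three entries are $\pm(c(e)\cdot2\cosh t_i/C_l)^{-1/2}$. These real unit vectors have disjoint supports, so they are parallel.

The two branches of a triangle carry the same voltage, and their values of $\tilde E$ differ by $2m$. For a suitable orientation of the triangle, we therefore have

$$\langle w_{l,i},\tilde Eg\rangle=\frac{m\,\mathsf v_{l,i}\sqrt{C_l}}{2\sqrt{\cosh t_i}}>0\qquad\text{for all }\beta\in[0,1].$$

By this positivity we may restrict Eq. (2) to the window $(i-1)/m<\beta<i/m$. On the window $|t_i|\le1$, and $\pi_\beta(l)$ varies by a bounded factor because $|\partial_\beta\log\pi_\beta|\le H\le3m$.

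Let $\tau_i$ be the length of the $s$-interval spent in the window. By Cauchy–Schwarz, the integral of $\dot\beta^2$ over this interval is at least $1/(m^2\tau_i)$. Hence

$$\langle w_{l,i}(\beta_f),z\rangle\gtrsim\frac1{m\tau_i}\sqrt{\frac{l\,\pi_{i/m}(l)}\kappa}.$$

Since $\sum_ll\pi_\beta(l)\gtrsim n$ and $\sum_i\tau_i\le1$,

$$\|z\|^2\gtrsim\frac n{\kappa m^2}\sum_{i=1}^m\tau_i^{-2}\ge\frac{nm}\kappa\asymp\frac{\mathcal L^2K}\delta .$$

The measure $\nu$ vanishes on the wells, which have Gibbs mass at least $1/2$. This proves Theorem 6. ∎

**Corollary 7.** In the stated range, $\gamma^{3/2}\le\sqrt c\,\gamma$ and $K^2/T=\gamma K\sqrt\delta\le\sqrt c\,\gamma$. For small $c$, the remainder in Theorem 4(b) is thus an arbitrarily small multiple of $\gamma$. Equation (3) gives the upper bound, and Theorem 6 with $n=m$ gives the lower bound. ∎

### 2. Proof of Theorem 8

We have $g=\sqrt c\,\nabla u$, where $u$ is a nonzero multiple of $(1-\mathcal W_\beta)^{-1}E_c$. The source $(1-\Theta)\tilde Eg$ therefore vanishes exactly when $\tilde E\,\nabla u$ is a gradient.

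Suppose first that the couplings are gauge-uniform. After the substitution $\sigma_i\mapsto\varepsilon_i\sigma_i$, both $E$ and $u$ depend only on the magnetization. On edges oriented toward larger magnetization, $\tilde E\,\nabla u$ then depends only on the level. It is therefore a gradient, and $z=0$.

For general couplings, $E$ is an eigenfunction of $\mathcal W_0$. Thus $u$ is proportional to $E$ at $\beta=0$. Moreover,

$$\tilde E\,\nabla E=\tfrac12\nabla(E^2)+\tfrac12|\nabla E|\,\nabla E .$$

Consider the square obtained by flipping spins $i$ and $j$. Put $h_i=\sum_{k\ne i,j}\mathsf J_{ik}\sigma_k$, and define $h_j$ likewise. The sum of $|\nabla E|\nabla E$ around the square is $\pm4\lambda^2(Q(h_i)-Q(h_j))$, where

$$Q(t)=(t+1)|t+1|-(t-1)|t-1| .$$

The function $Q$ is even and strictly increasing on $[0,\infty)$. If the source vanishes at $\beta=0$, it follows that $|h_i|=|h_j|$ for all $i$, $j$ and $\sigma$.

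Choosing $\sigma_k=\mathsf J_{ik}$ shows that $\mathsf J_{ik}\mathsf J_{jk}$ does not depend on $k\ne i,j$. Any two triples of spins that share a pair then have the same product $\mathsf J_{ij}\mathsf J_{jk}\mathsf J_{ki}$. Hence all triples have the same product $\tau$. Taking $\varepsilon_1=1$ and $\varepsilon_i=\tau\mathsf J_{1i}$ for $i>1$ shows that the couplings are gauge-uniform.

For all other couplings, the source at $\beta=0$ is thus a vector $v\ne0$. When $\beta_f$ is small, $\Gamma_\beta(1-\Theta)\tilde Eg$ stays within $\|v\|/2$ of $v$. Equation (2) gives

$$\|z\|\ge\tfrac14\|v\|\int_0^1\dot\beta^{\,2}ds\ge\tfrac14\|v\|\beta_f^2 .$$

Finally, by Eq. (1), the quantities $\Theta$ and $g$ and the parallel transport are real analytic in the temperatures. For fixed $b$, $z$ is therefore a real-analytic function of $\beta_f$. It is not identically zero, so its zeros are isolated. ∎
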